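# Threshold Factor Models with Feedback: Identification and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-regime threshold factor model of Liu and Chen (2020) when the threshold variable may respond to past observations and past factors, as their conditions allow. The noise is Gaussian, white and independent of the factors, and it may be strongly correlated across series. Such feedback invalidates the published convergence rates. We determine what can be achieved instead, over a class defined by their regularity conditions (whose eigenvalue condition is not read as a rank constraint) and one further nondegeneracy condition.

The threshold value is not identified: the midpoint of its prior interval is exactly minimax. With $k_0\ge2$ factors and a known threshold, $\lfloor k_0/2\rfloor$ dimensions of a loading space, and no more, can change without changing the law of the data. With one factor, $p$ series, $n$ observations and regime strengths $\delta_1,\delta_2$, the minimax rate for the loading space of regime $i$ is $\min\{1,\;p^{\delta_i/2}n^{-1/4}+p^{(\delta_1+\delta_2)/2}n^{-1/2}\}$. In the worst case, therefore, a strong regime gives no help to a weak one, and a weak regime can harm a strong one.

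## 1 Introduction

Factor models describe many time series through a few latent ones. In the formulation of Peña and Box (1987) and Lam et al. (2011), a $p\times1$ series is written as
$$y_t=Ax_t+\varepsilon_t,\qquad t=1,\dots,n,$$
where $x_t$ has small dimension $k_0$ and $\varepsilon_t$ is white. Serial dependence alone separates signal from noise, so the noise may have strong cross-sectional correlation.

Liu and Chen (2020), henceforth LC, let the loading matrix be $A_1$ or $A_2$ according as an observed variable $z_t$ lies below or above a threshold $r_0$. With $\|A_i\|_2^2\asymp p^{1-\delta_i}$ and $\delta_{\min}=\min(\delta_1,\delta_2)$, they state the rate $p^{(\delta_i+\delta_{\min})/2}n^{-1/2}$ for the loading space of regime $i$. For $r_0$ they state the rate $p^{(\delta_1+\delta_2)/2}n^{-1/2}$. The weaker regime thus gains from the stronger one, which they call the helping effect.

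Related methods exist for Markov switching (Liu and Chen, 2016), matrix series (Liu and E. Chen, 2019) and change points (Liu and Zhang, 2019). Massacci (2017) and Ma and Tu (2023) treat threshold models by principal components, an approach that needs weak cross-sectional dependence in the noise.

Threshold variables are commonly built from the past of the series itself (Tong, 1990). LC allow $z_t$ to depend on lagged $y_t$ and $x_t$ in their Remark 16, and they use functions of lagged $y_t$ in their Example 3 and their application. Today's noise then affects tomorrow's regime. We call this *feedback*. It breaks the moment identity on which their estimators rest, and we give a simple Gaussian example in which their loading estimator is inconsistent.

The main question is how much a better estimator can recover. Over the class of models described in Section 2, the answers are as follows.

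1. No estimator of $r_0$ improves on the midpoint of its prior interval, for any $n$ and any regime strengths (Theorem 1).
2. With $r_0$ known, observationally equivalent loading spaces share at least $\lceil k_0/2\rceil$ dimensions, and this is sharp. Identification therefore fails for every $k_0\ge2$ (Theorem 2).
3. For $k_0=1$ the loading spaces can be estimated even though $r_0$ cannot. We find the minimax rate for all strengths. For strong factors it is $n^{-1/4}$ (Theorem 3).

Feedback is known to threaten identification in panel data models; see Chamberlain (2022) and Bonhomme et al. (2023). Like those authors, we exploit the freedom in an unrestricted feedback rule. We know of no earlier results of this kind for loading spaces or threshold values in factor models.

Section 2 sets out the model. Section 3 contains the estimators and the lower bounds. Section 4 treats threshold variables generated from the observed past. Conditions and proofs are in the Appendix. Numbered items of LC refer to their arXiv version.

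## 2 Threshold factor model with feedback

We observe $(y_t,z_t)$, $t=1,\dots,n$, with $n\ge2$ and
$$y_t=\begin{cases}A_1x_t+\varepsilon_{t,1},&z_t<r_0,\\ A_2x_t+\varepsilon_{t,2},&z_t\ge r_0,\end{cases}\qquad \varepsilon_{t,i}\sim N(0,\Sigma_{t,i}).\tag{1}$$
The threshold lies in a known interval $(\eta_1,\eta_2)$. We write $\varepsilon_t$ for the noise of the active regime.

Let $\mathcal G_t$ be the $\sigma$-field generated by the whole factor process, by $z_s$ for $s\le t$, and by all noise dated before $t$. We assume that $(\varepsilon_{t,1},\varepsilon_{t,2})$ is independent of $\mathcal G_t$. So the noise is independent of the factors at all leads and lags, and only *later* values of the threshold variable can react to it.

Put $J_1(r)=(-\infty,r)$, $J_2(r)=[r,\infty)$ and $T_i=J_i(\eta_i)$. The tail $T_i$ is known to lie in regime $i$. For intervals $J,J'$, define
$$\hat\Sigma_y(J,J')=\frac1{n-1}\sum_{t=1}^{n-1}y_ty_{t+1}'I(z_t\in J,\,z_{t+1}\in J'),\qquad \Sigma_y=\mathrm E\hat\Sigma_y.$$
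Define $\Gamma(J,J')$ and $\Psi(J,J')$ like $\Sigma_y(J,J')$, with $y_ty_{t+1}'$ replaced by $x_tx_{t+1}'$ and $\varepsilon_tx_{t+1}'$ respectively.

Suppose $J\subset J_i(r_0)$ and $J'\subset J_j(r_0)$. Conditioning on $\mathcal G_{t+1}$ and on $\mathcal G_t$, respectively, gives
$$\Sigma_y(J,J')=\{A_i\Gamma(J,J')+\Psi(J,J')\}A_j',\qquad \Psi(J,\mathbb R)=0.\tag{2}$$
LC use the first identity without $\Psi$. They estimate the loading space of regime $i$ by the leading $k_0$ eigenvectors $\hat Q_i(r_1,r_2)$ of the sample version of
$$\mathbf M_i(r_1,r_2)=\sum_{j=1}^2\Sigma_y(J_i(r_i),J_j(r_j))\,\Sigma_y(J_i(r_i),J_j(r_j))'.$$
Here their maximum lead is set to one, as in all their numerical work.

Let $\mathcal P$ be the class of models (1) that satisfy Conditions 1–9 and A of Appendix A.1, for given $n,p,k_0$, strengths $\delta_1,\delta_2\in[0,1]$ and a constant $K$. Conditions 1–9 are those of LC, with their Condition 3 strengthened to the independence stated above. Condition A requires $\Gamma(T_i,\mathbb R)$ to be nondegenerate. Both changes shrink the class, so our lower bounds also apply under LC's conditions.

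**Remark 1.** Condition 6 asks that $\mathbf M_i(r_1,r_2)$ have $k_0$ distinct positive eigenvalues for all $r_1,r_2\in[\eta_1,\eta_2]$. We allow further positive eigenvalues, and our counterexamples use this freedom. Requiring rank exactly $k_0$ would exclude LC's own Example 1, where $k_0=1$ and $z_t$ is an independent Gaussian autoregression with positive coefficient. There, for $r>r_0$,
$$\Sigma_y(J_1(r),J_1(r))=\mathrm E(x_tx_{t+1})\,(A_1,A_2)\,\mathbf P\,(A_1,A_2)',$$
where $\mathbf P$ is the table of probabilities of $(z_t,z_{t+1})$ over $(-\infty,r_0)$ and $[r_0,r)$. Strict total positivity of the normal density gives $\det\mathbf P>0$, so the rank is two.

**Remark 2.** If the noise is independent of the whole process $(x_t,z_t)$, then $\Psi=0$. Nothing below contradicts LC in that case.

## 3 Estimation with a given threshold variable

We write $\mathcal M(A)$ for the column space of $A$ and $\sigma_l(A)$ for its $l$-th largest singular value. For matrices $A,B$ of rank $k_0$, with projections $P_A,P_B$ onto their column spaces, LC's distance is
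$$\mathcal D(A,B)=\{1-\mathrm{tr}(P_AP_B)/k_0\}^{1/2}=\|P_A-P_B\|_F/\sqrt{2k_0}.$$
It is a metric on subspaces, and for $k_0=1$ it is the sine of the angle.

Constants $c,C>0$ depend only on $k_0,K,\eta_1,\eta_2$ and the exponent $\gamma$ of Condition 1. In Theorems 1–3 and Corollary 1 we assume $p\ge3k_0$ and $K\ge K_0$, where $K_0$ depends only on $k_0,\gamma,\eta_1,\eta_2$.

### 3.1 Eigenanalysis under feedback

The term $\Psi$ matters in ordinary models.

**Proposition 1.** *Let $p$ be even and $k_0=1$. Let $A_1$ equal 2 on the first half of the coordinates and 0 on the second half, and let $A_2=2\cdot\mathbf 1-A_1$. Let $x_t$ be a stationary Gaussian AR(1) process with mean zero, unit variance and coefficient $\phi\in(0,1)$. Take*
$$\Sigma_{t,i}=I+(1-1/p)\mathbf 1\mathbf 1',\qquad z_t=\mathbf 1'y_{t-1}/p,\qquad r_0=0.$$
*If $[\eta_1,\eta_2]$ is a sufficiently short interval around 0, Conditions 1–6 hold with $K$ free of $n$ and $p$. Yet, as $n\to\infty$ with $p$ arbitrary, $\mathcal D(\hat Q_1(0,0),A_1)$ converges in probability to a positive constant.*

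Theorem 1 of LC asserts the rate $n^{-1/2}$ here. Their Example 3 is not well placed to reveal the problem. Its threshold variable, a cross-sectional standard deviation, is unaffected by shifts along $\mathbf 1$, the only strong direction of their noise.

By (2), feedback spoils column spaces but not row spaces. This suggests using lags rather than leads, as Lam et al. (2011) do. Let $\check Q_i$ contain the leading $k_0$ left singular vectors of
$$\hat\Xi_i=\big(\hat\Sigma_y(T_1,T_i)',\ \hat\Sigma_y(T_2,T_i)'\big).$$

**Proposition 2.** *Under Conditions 2–4,*
$$\mathrm E\{\sigma_{k_0}^2(\hat\Xi_i)\,\mathcal D^2(\check Q_i,A_i)\}\le Cp^2/n.$$

So $\check Q_i$ has LC's rate whenever the observable quantity $\sigma_{k_0}(\hat\Xi_i)$ is at least of order $p^{1-(\delta_i+\delta_{\min})/2}$. This holds in the example of Proposition 1. But LC's conditions bound $\Gamma$ from below, and in (2) the term $\Psi$ can cancel $A_i\Gamma$. The next results show that the resulting loss affects every estimator.

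### 3.2 Estimation of the threshold value

**Theorem 1.** *For every $k_0\ge1$ and $\epsilon>0$, the class $\mathcal P$ contains two models with the same law of the process $\{(y_t,z_t)\}$, one with $r_0<\eta_1+\epsilon$ and one with $r_0>\eta_2-\epsilon$. They have the same loading spaces, and $\mathcal M(A_1)\perp\mathcal M(A_2)$. Consequently,*
$$\inf_{\hat r}\sup_{\mathcal P}\mathrm E|\hat r-r_0|=\frac{\eta_2-\eta_1}{2}.$$

Theorem 1 includes the case of two strong regimes with known loading spaces. Hence no estimator satisfies the conclusion of LC's Theorem 2 throughout $\mathcal P$.

**Remark 3.** The models behind the lower bounds in Theorems 1–3 are strictly stationary and 3-dependent. In each of them the $z_t$ are i.i.d. normal, and $z_t$ is independent of $\{(y_s,z_s):s<t\}$. Checking that past data do not predict the threshold variable therefore gives no protection.

### 3.3 Loading spaces with several factors

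Identity (2) offers two sources of information on $\mathcal M(A_i)$. Moments of transitions into regime $i$ have their row spaces in it. Moments of transitions out of regime $i$ have biases $\Psi$ that sum to zero over destinations. When the first source has low rank, so do these biases. This trade-off determines how far apart observationally equivalent loading spaces can be.

**Theorem 2.** *Fix $i\in\{1,2\}$.*

*(a) If two models in $\mathcal P$ have the same threshold and the same law of the data, their loadings satisfy*
$$\dim\{\mathcal M(A_i)\cap\mathcal M(\tilde A_i)\}\ge\lceil k_0/2\rceil,\qquad \mathcal D^2(A_i,\tilde A_i)\le\lfloor k_0/2\rfloor/k_0.$$

*(b) For $k_0\ge2$, both bounds are attained by two models in $\mathcal P$ with the same threshold and the same law of the whole observed process. Hence, even when $r_0$ is known,*
$$\inf_{\hat A}\sup_{\mathcal P}\mathrm E\,\mathcal D(\hat A,A_i)\ge\tfrac12\sqrt{\lfloor k_0/2\rfloor/k_0},$$
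*where the infimum is over estimators of rank $k_0$.*

### 3.4 Loading spaces with one factor

Let $k_0=1$ and $\lambda_j=p^{-\delta_j/2}$, and put $\lambda_*=\min(\lambda_1,\lambda_2)$. Fix the regime $i$ of interest and write $\hat N(J)=\hat\Sigma_y(T_i,J)/p$.

Let $\Theta$ be the set of $\vartheta=(r,b_1,b_2,\kappa)$ with $r\in[\eta_1,\eta_2]$, $b_j\in\mathbb R^p$ and
$$K^{-1}\le\|b_j\|^2/\lambda_j^2\le K,\qquad \mathcal D(b_1,b_2)\ge K^{-1},\qquad K^{-1}\le|\kappa|\le K.$$
We combine the two sources of information in the objective function
$$\hat G_i(\vartheta)=\max_{j=1,2}\ \sup_{J\subset J_j(r)}\big\|\hat N(J)(I-P_{b_j})\big\|_F+\lambda_*\Big\|\sum_{j=1}^2\frac{\hat N(J_j(r))\,b_j}{\|b_j\|^2}-\kappa b_i\Big\|,\tag{3}$$
where $J$ ranges over intervals. The first term fits the row spaces. The second recombines the lead moments so that, at the true parameter, their biases cancel. Let $\hat b_i$ be the component $b_i$ of a minimizer of $\hat G_i$ over $\Theta$.

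**Theorem 3.** *Let $k_0=1$ and*
$$\psi_i=\min\big\{1,\ p^{\delta_i/2}n^{-1/4}+p^{(\delta_1+\delta_2)/2}n^{-1/2}\big\}.$$
*Then, for $i=1,2$,*
$$c\,\psi_i\le\inf_{\hat A}\sup_{\mathcal P}\mathrm E\,\mathcal D(\hat A,A_i)\le\sup_{\mathcal P}\mathrm E\,\mathcal D(\hat b_i,A_i)\le C\psi_i.$$
*The lower bound also holds when $r_0$ and the loading of the other regime are known.*

The exponent $1/4$ has a simple explanation. Take strong factors, and suppose the normalized moments into regime $i$ have size $s$. Their row space has error $n^{-1/2}/s$, while the lead moments carry a bias of order $s$. The worst case is $s=n^{-1/4}$.

For the weaker regime, $\psi_i\asymp\min\{1,(p^{\delta_i}n^{-1/2})^{1/2}\}$. This is the square root of the one-regime rate of Lam et al. (2011), and the strength of the other regime does not enter. The helping effect is gone.

For the stronger regime the effect can be reversed. If $\delta_1=0$ and $\delta_2=1$, then $\psi_1=\min\{1,n^{-1/4}+\sqrt{p/n}\}$. When $p\ge n$, the loading of the strong regime cannot be estimated consistently over $\mathcal P$.

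**Remark 4.** The estimator $\hat b_i$ uses $\delta_1,\delta_2$ and $K$, but not $r_0$. Its purpose is to show that $\psi_i$ is attainable. We make no claim about the cost of minimizing (3).

## 4 Threshold variables generated from the observed past

In the models behind Theorems 1–3, $z_{t+1}$ depends on both $y_t$ and the latent $x_t$. In very high dimensions the direct dependence on $x_t$ can be removed. Let $\mathcal P_{\rm obs}\subset\mathcal P$ consist of the models in which $z_t$ is a function of $\{(y_s,z_s):s<t\}$ and of a random draw independent of everything dated before $t$.

**Corollary 1.** *Let $k_0=1$. There is a constant $C_0$ such that, for $p\ge C_0n^2$,*
$$\inf_{\hat r}\sup_{\mathcal P_{\rm obs}}\mathrm E|\hat r-r_0|\ge\frac{\eta_2-\eta_1}{4},\qquad \inf_{\hat A}\sup_{\mathcal P_{\rm obs}}\mathrm E\,\mathcal D(\hat A,A_i)\asymp\psi_i.$$

**Remark 5.** The estimators in Corollary 1, like those of LC, receive the values of $z_t$ but not the rule that generates them. When $z_t$ is a known function of past observations, Proposition 1 shows that LC's estimator can fail, and Proposition 2 still applies. We do not determine the minimax rate in that case.

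## Appendix A.1 Regularity Conditions

Fix $\gamma>2$ and $K\ge1$.

**Condition 1.** The strong mixing coefficients of $(x_t,z_t)$ satisfy $\sum_{h\ge1}\alpha(h)^{1-2/\gamma}\le K$.

**Condition 2.** $\mathrm E\|x_t\|^{4\gamma}\le K$ for all $t$.

**Condition 3.** The Gaussian vectors $\varepsilon_{t,1}$, $\varepsilon_{t,2}$ and the $\sigma$-field $\mathcal G_t$ are mutually independent. The entries of $\Sigma_{t,i}$ are bounded by $K$. Given $\{(x_s,z_s):s<t\}$, the variables $x_t$ and $z_t$ are uncorrelated.

**Condition 4.** The eigenvalues of $A_i'A_i/p^{1-\delta_i}$ lie in $[K^{-1},K]$.

**Condition 5.** $\sigma_{k_0}\{\Gamma(J_i(r_i),J_j(r_j))\}\ge K^{-1}$ for $i,j=1,2$ and $r_1,r_2\in[\eta_1,\eta_2]$.

**Condition 6.** $\mathbf M_i(r_1,r_2)$ has at least $k_0$ distinct positive eigenvalues, for $i=1,2$ and $r_1,r_2\in[\eta_1,\eta_2]$.

**Condition 7.** The process $z_t$ is strictly stationary with a continuous distribution function $F$. The conditional density of $z_{t+1}$ given $z_t$ is continuous, lies in $[K^{-1},K]$ on $[\eta_1,\eta_2]$, and gives positive mass to $T_1$ and to $T_2$.

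**Condition 8.** For $r\in(\eta_1,\eta_2)$, put $r_-=\min(r,r_0)$ and $r_+=\max(r,r_0)$. Then $\sigma_{k_0}\{\Gamma((r_-,r_+),J')\}\ge|r-r_0|/K$ for $J'=J_1(r_-)$ and for $J'=J_2(r_+)$.

**Condition 9.** $\mathcal D(A_1,A_2)\ge K^{-1}$.

**Condition A.** $\sigma_{k_0}\{\Gamma(T_i,\mathbb R)\}\ge K^{-1}$ for $i=1,2$.

## Appendix A.2 Lemmas and Proofs

Write $k=k_0$. Reflecting $z_t$ about $(\eta_1+\eta_2)/2$ exchanges the regimes, so we prove Theorems 2 and 3 and Corollary 1 for $i=2$. We use three standard facts.

* **Covariance inequalities** (Fan and Yao, 2003, Proposition 2.5). If the $\sigma$-fields of $X$ and $Y$ have mixing coefficient $\alpha$, then $|\mathrm{Cov}(X,Y)|\le4\alpha\|X\|_\infty\|Y\|_\infty$. Also $|\mathrm{Cov}(X,Y)|\le8\alpha^{1-2/s}\|X\|_{L^s}\|Y\|_{L^s}$ for $s>2$.
* **Burkholder's inequality** (Burkholder, 1991). Martingale differences $d_t$ in a Hilbert space satisfy $\mathrm E\|\sum d_t\|^4\le81\,\mathrm E(\sum\|d_t\|^2)^2$.
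* **Le Cam's bound** (Tsybakov, 2009, Chapter 2). Suppose two models, or two mixtures of models, have parameter sets at distance at least $d$. Then every estimator has maximal risk at least $d(1-\mathrm{TV})/2$, where TV is the total variation distance between the laws of the data. Moreover $\mathrm{TV}^2\le\mathrm{KL}/2$.

### A family of models

All the lower bounds come from one construction. Let $\Phi$ be the standard normal distribution function, and let $\varphi$ be the standard normal density in any dimension. Put $\varrho=\Phi^{-1}(2/3)$. The points $\pm\varrho$ cut the line into zones $L,M,R$, from left to right, each of normal probability $1/3$. Let $\pi_a(J)$ be the normal probability of the part of $J$ in zone $a$.

We take $-\eta_1=\eta_2=\eta$, for any $\eta\in(\varrho,\Phi^{-1}(0.7)]$. An affine map of $z_t$ gives the general case. It changes only the constants in Conditions 7 and 8, by factors bounded uniformly in $\eta$.

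Set $q=3k$ and
$$\omega=\sqrt{2\log(64k)},\qquad \mu=\omega e^{-\omega^2/2}=\frac{\omega}{64k},\qquad \beta=\frac1{640k^2},$$
$$\beta_j=\beta p^{-\delta_j/2},\qquad \rho_j=e^{-\omega^2(1-\beta_j^2)/2}.$$
Then $\omega\beta\le1$ and $\rho_j\le1/(32k)$.

Let $g$ apply $u\mapsto\sin(\omega u)$ to each coordinate of a vector. For a matrix $Q$ with orthonormal columns in $\mathbb R^q$, put
$$s_j[Q](v)=\rho_j\,g(\beta_jQ'v).$$
For standard normal vectors $x$ and $v$,
$$\mathrm E\{xg(x)'\}=\mu I,\qquad \mathrm E\{v\,s_j[Q](v)'\}=\mu\beta_jQ.\tag{4}$$

Let $\mathcal S$ be the convex hull of the scalar functions $s_j[e]$, for $j=1,2$ and unit vectors $e$. It is symmetric and contains 0. Its members have supremum norm at most $1/(32k)$ and $L^2(\varphi)$ norm at most $\omega\beta/(32k)$.

A *design* consists of:

* a threshold $r_0\in\{-\varrho,\varrho\}$, which assigns a regime $i(a)$ to each zone $a$;
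* $q\times k$ matrices $B_1,B_2$ with orthonormal columns and $B_1'B_2=0$, for which we write $h_j=s_j[B_j]$;
* $k\times k$ matrices $H_1,H_2$ with singular values in $[1/2,1]$;
* for each pair of zones, a function $f_{ab}:\mathbb R^q\to\mathbb R^k$ with entries in $\mathcal S$, such that $\sum_bf_{ab}=h_{i(a)}$.

With $w_L=w_R=1/(2k)$ and $w_M=1/(16k)$, the *kernels* of the design are
$$S_{ab}(v,v^+)=3w_a\,f_{ab}(v)'H_{i(a)}h_{i(b)}(v^+).$$
Finally, let $O$ be a $p\times q$ matrix whose columns are the normalized indicators of $q$ disjoint sets of $\lfloor p/q\rfloor$ coordinates.

**Lemma 1.** *Each design yields a strictly stationary, 3-dependent model (1), with threshold $r_0$ and loadings $A_j=\sqrt p\,\beta_jOB_j$, that has the following properties.*

*(a) Each $z_t$ is $N(0,1)$ and independent of $\{(y_s,z_s):s<t\}$. The law of the observed process depends on the design only through its kernels. For two designs, the laws of the data satisfy*
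$$\mathrm{KL}\le2n\max_{a,b}\|S_{ab}-\tilde S_{ab}\|^2_{L^2(\varphi\otimes\varphi)}.$$

*(b) All conditions of Appendix A.1, except possibly Condition 6, hold for $K\ge K_0$.*

*(c) For all intervals $J,J'$,*
$$\Sigma_y(J,J')=\frac{3p\mu}{4}\,O\Big[\sum_{a,b}\pi_a(J)\pi_b(J')\,w_a\beta_{i(b)}\,\mathrm E\{vf_{ab}(v)'\}H_{i(a)}B_{i(b)}'\Big]O'.$$

*Proof.* **Step 1: the feedback rule.** Fix a zone $a$ and put $j=i(a)$. Let $x\sim N(0,I_k)$ and $e\sim N(0,I_q-\beta_j^2B_jB_j')$ be independent, and let $v=\beta_jB_jx+e$. Then
$$v\sim N(0,I_q),\qquad x\mid v\sim N(\beta_jB_j'v,\,(1-\beta_j^2)I_k).$$
Hence $\mathrm E\{g(x)\mid v\}=h_j(v)$. The matrix $V_j(v)=\mathrm{Cov}\{g(x)\mid v\}$ is diagonal, with diagonal entries at least $1/2-\rho_j^4/2-\rho_j^2\ge1/4$. Define
$$\tau_{ab}(x,v)=\{3f_{ab}(v)-h_j(v)\}'V_j(v)^{-1}\{g(x)-h_j(v)\}.$$
The entries of $3f_{ab}-h_j$ lie in $4\mathcal S$, and those of $V_j^{-1}(g-h_j)$ are bounded by 8. Therefore
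$$|\tau_{ab}|\le1,\qquad \|\tau_{ab}\|_{L^2}\le\omega\beta.\tag{5}$$
The definition also gives
$$\sum_b\tau_{ab}=0,\qquad \mathrm E(\tau_{ab}\mid v)=0,\qquad \mathrm E\{g(x)(1+\tau_{ab})\mid v\}=3f_{ab}(v).\tag{6}$$

**Step 2: the process.** Take mutually independent i.i.d. sequences, indexed by $t\in\mathbb Z$,
$$U_t\sim\mathrm{Unif}(0,1),\qquad e_{t,j}\sim N(0,I_q-\beta_j^2B_jB_j'),\qquad \nu_{t,j}\sim N(0,I_p).$$
Call $(t,t+1)$ a *pair* if $U_{t-2}\le1/2<U_{t-1}$. This event has probability $1/4$, and distinct pairs are disjoint.

We generate zones $\zeta_t$ and factors $x_t$, and set $v_t=\beta_jB_jx_t+e_{t,j}$ with $j=i(\zeta_t)$. All the draws below use separate, fresh randomization.

If $t$ is not the second member of a pair, draw $\zeta_t$ uniformly and draw $x_t\sim N(0,I_k)$. If $(t,t+1)$ is a pair and $(\zeta_t,x_t,v_t)=(a,x,v)$, draw $x_{t+1}$ from the density
$$\varphi(u)\{1+w_ag(x)'H_{i(a)}g(u)\},\tag{7}$$
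and draw $\zeta_{t+1}=b$ with probability $\{1+\tau_{ab}(x,v)\}/3$. These are probabilities by (5) and (6). Expression (7), of the type introduced by Sarmanov (1966), is a density because $g$ is odd and the factor in braces lies in $[1/2,3/2]$.

Let $z_t$ be the $U_t$-quantile of the standard normal law conditioned on zone $\zeta_t$. Put
$$\varepsilon_{t,j}=\sqrt p\,Oe_{t,j}+(I-OO')\nu_{t,j}.$$
Then (1) reads
$$y_t=\sqrt p\,Ov_t+(I-OO')\nu_{t,i(\zeta_t)}.\tag{8}$$
All variables at time $t$ are fixed functions of i.i.d. inputs dated $t-3,\dots,t$. This gives stationarity and 3-dependence.

**Step 3: the observed law.** Observing $z_t$ is equivalent to observing $(\zeta_t,U_t)$. The last term in (8) forms an i.i.d. sequence, independent of $\{(z_t,v_t)\}$, whose law is the same for all designs.

Given $\{U_t\}$, the pairs and the unpaired times are independent blocks. At an unpaired time, $(\zeta_t,v_t)$ has density $\varphi(v)/3$. In a pair, by (6) and (7), the density of $(\zeta_{t+1},x_{t+1})$ at $(b,u)$ given $(\zeta_t,v_t)=(a,v)$ is
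$$\tfrac13\varphi(u)\{1+3w_af_{ab}(v)'H_{i(a)}g(u)\}.$$
Applying Step 1 to zone $b$ shows that $(\zeta_t,v_t,\zeta_{t+1},v_{t+1})$ has density
$$\tfrac19\varphi(v)\varphi(v^+)\{1+S_{ab}(v,v^+)\}.\tag{9}$$
So the kernels determine the observed law. Since $S_{ab}$ is odd in $v^+$, every $\zeta_t$ is uniform given the observed past. This proves the claim about $z_t$.

We have $|S_{ab}|\le1/2$. Bounding KL by the $\chi^2$ divergence, each pair contributes at most $2\max_{a,b}\|S_{ab}-\tilde S_{ab}\|^2_{L^2}$. At most $n$ pairs meet $\{1,\dots,n\}$. This proves (a).

If $(t,t+1)$ is not a pair, then $x_{t+1}$ and $y_{t+1}$ have mean zero given $(x_t,y_t,z_t,z_{t+1})$. So only pairs contribute to $\Sigma_y$ and $\Gamma$. Within a pair, $(U_t,U_{t+1})$ is independent of the zones, the factors and the vectors $v$. Part (c) now follows from (9) and (4).

**Step 4: the conditions.** Conditions 1, 2, 4, 7 and 9 are immediate.

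For Condition 3, the factors are generated without using the noise, and $z_t$ uses only noise dated $t-1$. Also $\Sigma_{t,j}\preceq pOO'+I$, whose diagonal entries are at most $2q+1$. The law from which $x_t$ is drawn is determined by $\{(x_s,z_s):s<t\}$, and its randomization is separate from that of $z_t$. So $x_t$ and $z_t$ are conditionally independent.

By (4) and (7),
$$\Gamma(J,J')=\frac{\mu^2}{4}\sum_{a,b}\pi_a(J)\pi_b(J')\,w_a(I+\Delta_{ab})H_{i(a)},\qquad \Delta_{ab}=\frac{\mathrm E\{xg(x)'\tau_{ab}\}}{\mu}.$$
By (5) and the Cauchy–Schwarz inequality, $\|\Delta_{ab}\|_2\le k\omega\beta/\mu=1/10$.

If $J$ lies in a single regime, $H_{i(a)}$ factors out of the sum, and $\sigma_k\{\Gamma(J,J')\}\ge c\,P(z_t\in J)P(z_t\in J')$ with $c$ depending only on $k$. This gives Conditions 8 and A.

Now let $J=J_j(r)$ with $|r|\le\eta$. It has mass at least $0.3$ in one outer zone, at most $1/3$ in $M$, and at most $1/30$ in the other outer zone. Thus
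$$\sigma_k\{\Gamma(J,J')\}\ge\frac{\mu^2P(z_t\in J')}{8k}\Big\{0.3\cdot\frac{0.9}{2}-1.1\Big(\frac1{24}+\frac1{30}\Big)\Big\}\ge\frac{\mu^2P(z_t\in J')}{160k}.$$
This gives Condition 5. ∎

### A uniform error bound

For $k=1$, put $a_j=A_j/\sqrt p$ and $\kappa_0=\Gamma(T_i,\mathbb R)$. Define
$$m(J)=\frac1{\sqrt p\,(n-1)}\sum_{t=1}^{n-1}y_tx_{t+1}I(z_t\in T_i,\,z_{t+1}\in J),$$
$$W(J)=\frac1{p(n-1)}\sum_{t=1}^{n-1}y_t\varepsilon_{t+1}'I(z_t\in T_i,\,z_{t+1}\in J).$$
Then
$$\hat N(J)=m(J)a_j'+W(J)\qquad\text{for }J\subset J_j(r_0).\tag{10}$$

**Lemma 2.** *Let $\xi=\sup_J\|W(J)\|_F+\|m(\mathbb R)-\kappa_0a_i\|$, with the supremum over all intervals. Then $\mathrm E\xi\le Cn^{-1/2}$ throughout $\mathcal P$.*

*Proof.* The vector $m(\mathbb R)-\kappa_0a_i$ is the sum of two terms. The first is $a_i$ times the centred average of $x_tx_{t+1}I(z_t\in T_i)$. Its second moment is at most $C/n$ by Conditions 1 and 2 and the covariance inequality. The second is the average of the martingale differences $\varepsilon_tx_{t+1}I(z_t\in T_i)/\sqrt p$, and its second moment is also at most $C/n$.

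For $W$ we use dyadic chaining. Let $X_t=y_t\varepsilon_{t+1}'I(z_t\in T_i)/p$. By Conditions 2–4,
$$\mathrm E(X_t\mid\mathcal G_{t+1})=0,\qquad \mathrm E\|X_t\|_F^{4\gamma}\le C.$$
The variable $F(z_{t+1})$ is uniform and $\mathcal G_{t+1}$-measurable. Let $\mathcal C_l$ be the dyadic partition of $[0,1]$ into $2^l$ cells. For a cell $D$, write $I_t(D)=I\{F(z_{t+1})\in D\}$.

Attach independent random signs $\epsilon_D$ to the cells. Apply the covariance inequality to the variables $\sum_D\epsilon_DI_t(D)$, which are bounded by one, and average over the signs. With $\alpha(0)=1/4$, this gives
$$P\{F(z_{s+1})\text{ and }F(z_{t+1})\text{ share a cell of }\mathcal C_l\}\le2^{-l}+4\alpha(|s-t|).$$
Hölder's inequality and Condition 1 now yield, for $u=1,2$,
$$\sum_{D\in\mathcal C_l}\mathrm E\Big\{\sum_t\|X_t\|_F^u\,I_t(D)\Big\}^2\le C\sum_{s,t}\{2^{-l}+4\alpha(|s-t|)\}^{1-1/\gamma}\le C(n^22^{-l/2}+n).\tag{11}$$
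By Burkholder's inequality and (11) with $u=2$,
$$\mathrm E\max_{D\in\mathcal C_l}\Big\|\sum_tX_tI_t(D)\Big\|_F\le C(n^{1/2}2^{-l/8}+n^{1/4}).$$
At level $l^*=\lceil2\log_2n\rceil$, (11) with $u=1$ gives
$$\mathrm E\max_{D\in\mathcal C_{l^*}}\sum_t\|X_t\|_FI_t(D)\le Cn^{1/2}.$$
The image under $F$ of any interval splits into at most two cells from each level $l\le l^*$, together with parts of at most two cells of level $l^*$. Summing the bounds gives
$$(n-1)\,\mathrm E\sup_J\|W(J)\|_F\le C(n^{1/2}+l^*n^{1/4})\le Cn^{1/2}.\qquad∎$$

### Proofs of the main results

**Proof of Proposition 1.** Take two independent i.i.d. Gaussian sequences with the stated covariance, independent of the factor. Assign the first, $\varepsilon_t$, to the active regime and the second to the inactive one. The assignment is determined by $z_t$ and the two vectors are exchangeable, so the independence required in Condition 3 holds.

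Write $\varepsilon_t=u_t\mathbf 1+\nu_t$, where $u_t=\mathbf 1'\varepsilon_t/p\sim N(0,1)$ is independent of $\nu_t$. Since $\mathbf 1'A_j=p$, we have $z_{t+1}=x_t+u_t$. Thus $(x_t,z_t)$ is a stationary Gaussian autoregression whose innovation has independent coordinates, and Conditions 1–4 hold. Condition 5 follows from
$$\Gamma(J,J')=\phi\,\mathrm E\{x_t^2I(z_t\in J,\,z_{t+1}\in J')\}.$$

The function $\pi(x)=P(z_t<0\mid x_t=x)$ is strictly decreasing. Put $\Gamma_j=\Gamma(J_1(0),J_j(0))$. Comparing the values at $x$ and $-x$ gives
$$b:=\mathrm E\{u_tx_{t+1}I(z_t<0,\,z_{t+1}<0)\}=-\phi\,\mathrm E\{x_t\varphi(x_t)\pi(x_t)\}>0,$$
$$\Gamma_1-\Gamma_2=\phi\,\mathrm E\big[x_t^2\{1-2\Phi(x_t)\}\pi(x_t)\big]>0.$$
By (2), $\mathbf M_1(0,0)=2p(m_1m_1'+m_2m_2')$, where
$$m_1=\Gamma_1A_1+b\mathbf 1,\qquad m_2=\Gamma_2A_1-b\mathbf 1,\qquad \mathbf 1=(A_1+A_2)/2.$$
In the orthonormal basis $(A_1,A_2)/\sqrt{2p}$, the matrix $\mathbf M_1(0,0)/(4p^2)$ is a $2\times2$ matrix free of $p$. Its off-diagonal entry is $b(\Gamma_1-\Gamma_2+b)/2>0$. So its leading eigenvalue is simple, and the leading eigenvector makes a fixed nonzero angle with $A_1$.

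In the same basis every $\Sigma_y(J,J')/p$ is free of $p$ and continuous in the endpoints. We have $\Sigma_y(J_1(0),J_1(0))=m_1A_1'\ne0$, and the analogous statement holds for regime 2 by symmetry. For a short interval this gives Condition 6, and also $\|\Sigma_y(T_i,T_i)\|_2\ge cp$.

Finally, $\|\hat\Sigma_y-\Sigma_y\|_F/p\to0$ in probability for fixed intervals, uniformly in $p$. Indeed, the terms without $\nu$ converge by the ergodic theorem. Each term with $\nu$ is an average of uncorrelated matrices with second moments $O(p^2)$. Convergence of the leading eigenvector follows, and so does the claim made after Proposition 2. ∎

**Proof of Proposition 2.** Each block of $(I-P_{A_i})\hat\Xi_i$ is an average of the martingale differences
$$(I-P_{A_i})\varepsilon_{t+1}y_t'\,I(z_t\in T_j,\,z_{t+1}\in T_i).$$
Hence $\mathrm E\|(I-P_{A_i})\hat\Xi_i\|_F^2\le Cp^2/n$. Since $\hat\Xi_i\hat\Xi_i'\succeq\sigma_k^2(\hat\Xi_i)\check Q_i\check Q_i'$, the squared norm is at least $k\,\sigma_k^2(\hat\Xi_i)\,\mathcal D^2(\check Q_i,A_i)$. ∎

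In the designs below, $\sigma=\pm1$ indexes two models, and every $f_{ab}$ not listed is zero. The $k\times k$ matrix $\Lambda$ is diagonal, with strictly increasing entries in $[1/2,1]$.

**Proof of Theorem 1.** Let $Q_1,Q_2$ be $q\times k$ matrices whose $2k$ columns are orthonormal, and write $s_j=s_j[Q_j]$. Take
$$r_0=\sigma\varrho,\qquad B_1=Q_1,\quad B_2=\sigma Q_2,\qquad H_1=\Lambda,\quad H_2=\sigma\Lambda,$$
$$f_{LL}=s_1,\qquad f_{RL}=\sigma s_2,\qquad f_{ML}=\sigma\,\frac{s_1+s_2}{2},\qquad f_{MR}=\frac{s_1-s_2}{2}.$$
For $\sigma=1$, zone $M$ is in regime 1 and $f_{ML}+f_{MR}=s_1=h_1$. For $\sigma=-1$, it is in regime 2 and $f_{ML}+f_{MR}=-s_2=h_2$. So both are designs, and in both $H_{i(M)}=\sigma\Lambda$. The nonzero kernels are
$$S_{LL}=3w_L\,s_1(v)'\Lambda s_1(v^+),\qquad S_{RL}=3w_R\,s_2(v)'\Lambda s_1(v^+),$$
$$S_{ML}=\tfrac32w_M\,(s_1+s_2)(v)'\Lambda s_1(v^+),\qquad S_{MR}=\tfrac32w_M\,(s_1-s_2)(v)'\Lambda s_2(v^+).$$
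None depends on $\sigma$. By Lemma 1(a), the observed laws coincide.

We next check Condition 6. By Lemma 1(c) and (4), in the basis $O(Q_1,Q_2)$ the matrix $\Sigma_y(J_i(r_i),J_j(r_j))$ equals $C_{ij}\otimes\Lambda$ for a $2\times2$ matrix $C_{ij}$. With $\pi_a=\pi_a(J_i(r_i))$, the first column of $C_{i1}$ is a positive multiple of
$$\big(\beta_1(\pi_Lw_L+\pi_Mw_M/2),\ \beta_2(\pi_Rw_R+\pi_Mw_M/2)\big)'\ne0.$$
So $\mathbf M_i$, which is represented by $(\sum_jC_{ij}C_{ij}')\otimes\Lambda^2$, has at least $k$ distinct positive eigenvalues.

Both models therefore lie in $\mathcal P$. Their thresholds are symmetric about the midpoint and differ by the fraction $\varrho/\eta$ of the length of the prior interval. Letting $\eta\downarrow\varrho$ proves the first assertion. Le Cam's bound with $\mathrm{TV}=0$ gives the lower bound on the risk, and the midpoint attains it. ∎

**Proof of Theorem 2.** (a) Put $N_j=\Sigma_y(T_2,J_j(r_0))$. These matrices are the same in both models. By (2),
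$$N_j=m_jA_j',\qquad m_1+m_2=A_2\Gamma(T_2,\mathbb R),$$
for some $p\times k$ matrices $m_j$. Since $A_j$ has full column rank, $\mathcal M(N_j)=\mathcal M(m_j)$.

Let $\ell$ be the rank of $N_2$. Its row space lies in both $\mathcal M(A_2)$ and $\mathcal M(\tilde A_2)$. So their intersection has dimension at least $\ell$.

By Condition A,
$$\mathcal M(N_1)+\mathcal M(N_2)=\mathcal M(A_2)+\mathcal M(N_2).$$
This space has dimension at most $k+\ell$. By the same argument in the second model, it also contains $\mathcal M(\tilde A_2)$. So the intersection has dimension at least $k-\ell$.

Now $\max(\ell,k-\ell)\ge\lceil k/2\rceil$, which is the first bound. The second follows because $\mathrm{tr}(P_{A_2}P_{\tilde A_2})$ is at least the dimension of the intersection.

(b) Let $m=\lfloor k/2\rfloor$. Choose $Q_1$ with $k$ columns, $Q_+,Q_-,Q_3$ with $m$ columns each, and $Q_4$ with $k-2m$ columns. Take all these $2k+m\le q$ columns orthonormal. Put
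$$\bar s=\tfrac12(s_2[Q_+]+s_2[Q_-]),\qquad \check s=\tfrac12(s_2[Q_+]-s_2[Q_-]).$$
Split $\mathbb R^k$ into blocks of sizes $m,m,k-2m$. Let $\Pi$ exchange the first two blocks, let $D_\sigma=\mathrm{diag}(I,\sigma I,I)$, and let $\Lambda_1$ be the first block of $\Lambda$. Take
$$r_0=\varrho,\qquad B_1=Q_1,\quad B_2=(Q_\sigma,\sigma Q_3,Q_4),\qquad H_1=\Lambda\Pi,\quad H_2=D_\sigma\Lambda\Pi,$$
$$f_{LL}=f_{ML}=h_1,\qquad f_{RL}=\begin{pmatrix}\bar s\\ \sigma s_2[Q_3]\\ s_2[Q_4]\end{pmatrix},\qquad f_{RR}=\begin{pmatrix}\sigma\check s\\0\\0\end{pmatrix}.$$
Since $\bar s+\sigma\check s=s_2[Q_\sigma]$, we have $f_{RL}+f_{RR}=h_2$. So these are designs.

The kernels $S_{LL}$ and $S_{ML}$ are free of $\sigma$. So is $S_{RL}$, because $D_\sigma f_{RL}$ is. Finally,
$$S_{RR}=3w_R\,\{\sigma\check s(v)\}'\Lambda_1\{\sigma s_2[Q_3](v^+)\}$$
is free of $\sigma$. The observed laws therefore coincide.

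The two loading spaces of regime 2 share $\mathcal M(O(Q_3,Q_4))$, of dimension $\lceil k/2\rceil$. Their remaining parts, $\mathcal M(OQ_+)$ and $\mathcal M(OQ_-)$, are orthogonal. Hence $\mathcal D^2=m/k$.

It remains to check Condition 6. Let $\bar Q=(Q_++Q_-)/2$ and $\check Q=(Q_+-Q_-)/2$. By Lemma 1(c) and (4),
$$O'\Sigma_y(J_i(r_i),J_j(r_j))O=c_j\,Y\Lambda\Pi Q_1'+\tilde c_j\,\check Q\Lambda_1Q_3',\qquad Y=t_1Q_1+t_2(\bar Q,Q_3,Q_4).$$
Here $c_1>0$, and $t_1,t_2\ge0$ are not both zero and do not depend on $j$. Since $Q_1'Q_3=0$,
$$O'\mathbf M_iO=(c_1^2+c_2^2)\,Y\Lambda^2Y'+(\tilde c_1^2+\tilde c_2^2)\,\check Q\Lambda_1^2\check Q'.$$
The columns of $Y$ are orthogonal to one another and to $\check Q$, and their norms are positive and nondecreasing. They are therefore eigenvectors with $k$ strictly increasing positive eigenvalues.

So both models lie in $\mathcal P$, and Le Cam's bound completes the proof. ∎

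**Proof of Theorem 3.** *Lower bound.* Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. For $0<\theta\le1/2$, put $d_\sigma=e_1\cos\theta+\sigma e_2\sin\theta$ and
$$\bar s=\tfrac12(s_2[d_+]+s_2[d_-]),\qquad \check s=\tfrac12(s_2[d_+]-s_2[d_-]).$$
Take $r_0=\varrho$, $B_1=e_3$, $H_1=1$ and $f_{LL}=f_{ML}=h_1$. Since the sine is 1-Lipschitz,
$$\|\check s\|_{L^2}\le\lambda_2\theta/32,\qquad \|h_1\|_{L^2}\le\lambda_1/32.$$
We complete the design in two ways.

(I) Take $B_2=\sigma d_\sigma$ and $H_2=\sigma$, so that $h_2=\sigma\bar s+\check s$. Let $f_{RL}=\sigma\bar s$ and $f_{RR}=\check s$. The only kernel that depends on $\sigma$ is
$$S_{RR}=\tfrac32\,\check s(v)\{\bar s(v^+)+\sigma\check s(v^+)\}.$$
Lemma 1(a) gives $\mathrm{KL}\le n\lambda_2^4\theta^4$. Choose $\theta=\frac12\min\{1,\lambda_2^{-1}n^{-1/4}\}$.

(II) Take $B_2=d_\sigma$, $H_2=1$ and $f_{RL}=h_2$. The only kernel that depends on $\sigma$ is
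$$S_{RL}=\tfrac32\{\bar s(v)+\sigma\check s(v)\}\,h_1(v^+).$$
Now $\mathrm{KL}\le n\lambda_1^2\lambda_2^2\theta^2$. Choose $\theta=\frac12\min\{1,(\lambda_1\lambda_2)^{-1}n^{-1/2}\}$.

In both cases, $\mathrm E\{vf_{aL}(v)\}H_{i(a)}$ has positive inner product with $e_1+e_3$ for every zone $a$. By Lemma 1(c),
$$(e_1+e_3)'O'\Sigma_y(J_j(r_j),J_1(r_1))Oe_3>0,\qquad j=1,2.$$
So Condition 6 holds, and all four models lie in $\mathcal P$.

In both cases $\mathrm{TV}\le1/2$, and the two loading spaces are at distance $\sin2\theta\ge\theta$. Le Cam's bound gives a risk of at least $\theta/4$. The larger of the two choices of $\theta$ is at least $\psi_2/4$. All four models have the same $r_0$ and $A_1$.

*Upper bound.* The objective depends on $r$ only through finitely many splits of the sample, and it is continuous in its other arguments, which range over a compact set. So a minimizer $(r,b_1,b_2,\kappa)$ exists.

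The point $(r_0,a_1,a_2,\kappa_0)$ lies in $\Theta$, and by (10) the objective there is at most $C\xi$. The same bound therefore holds at the minimizer.

For $j,l\in\{1,2\}$, put
$$Z_{jl}=J_j(r_0)\cap J_l(r),\qquad m_{jl}=m(Z_{jl}),\qquad c_{jl}=a_j'b_l/\|b_l\|^2.$$
Thus $Z_{jl}$ is the interval with true regime $j$ and fitted regime $l$, and $|c_{jl}|\le K\lambda_j/\lambda_l$.

By (10) and the first term of (3), $\|m_{jl}\|\,\|a_j\|\,\mathcal D(a_j,b_l)\le C\xi$. Hence
$$\big(\|m_{jl}\|+\|c_{jl}m_{jl}\|\big)\,\mathcal D(a_j,b_l)\le C\xi\,(\lambda_j^{-1}+\lambda_l^{-1}).\tag{12}$$
By the definition of $\xi$, and by (10) with the second term of (3),
$$\Big\|\kappa_0a_2-\sum_{j,l}m_{jl}\Big\|\le\xi,\qquad \Big\|\kappa b_2-\sum_{j,l}c_{jl}m_{jl}\Big\|\le C\xi/\lambda_*.\tag{13}$$

Let $d=\mathcal D(a_2,b_2)$, and suppose $d>0$. We bound all but one of the four terms in each sum in (13).

By (12), the terms with $(j,l)=(2,2)$ have norm at most $C\xi/(\lambda_2d)$. At least one of $Z_{12}$ and $Z_{21}$ is empty, so two further indices remain.

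* If $Z_{21}$ is empty, they are $(1,1)$ and $(1,2)$. Then $\mathcal D(a_1,b_1)+\mathcal D(a_1,b_2)\ge\mathcal D(b_1,b_2)\ge1/K$.
* If $Z_{12}$ is empty, they are $(1,1)$ and $(2,1)$. Then $\mathcal D(a_1,b_1)+\mathcal D(a_2,b_1)\ge\mathcal D(a_1,a_2)\ge1/K$.

In either case one of these two indices has $\mathcal D(a_j,b_l)\ge1/(2K)$. By (12), its terms have norm at most $C\xi/\lambda_*$.

Only one vector $m_{jl}$ is left. So by (13), both $\kappa_0a_2$ and $\kappa b_2$ lie within $C\xi\{\lambda_*^{-1}+(\lambda_2d)^{-1}\}$ of one line through the origin. Both have length at least $K^{-3/2}\lambda_2$. The triangle inequality for $\mathcal D$, together with $\lambda_*^{-1}\le\lambda_1^{-1}+(\lambda_2d)^{-1}$, gives
$$d\le\frac{C\xi}{\lambda_1\lambda_2}+\frac{C\xi}{\lambda_2^2\,d}.$$
It follows that
$$d\le C\Big(\frac{\xi}{\lambda_1\lambda_2}+\frac{\sqrt\xi}{\lambda_2}\Big).$$
Lemma 2, Jensen's inequality and $d\le1$ now give $\mathrm Ed\le C\psi_2$. ∎

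**Proof of Corollary 1.** The upper bound follows from Theorem 3. For the lower bounds we hide a copy of the factor in the observations.

Take any design with $k=1$ from the proofs of Theorems 1 and 3, and a unit vector $u\perp\mathcal M(O)$. Keep the process $(x_t,z_t,v_t)$, and replace (8) by
$$y_t=\sqrt p\,Ov_t+ux_t+(I-OO'-uu')\nu_{t,i(\zeta_t)}.$$
This is model (1) with $A_j=\sqrt p\,\beta_jOB_j+u$. We have $\|A_j\|^2=\beta^2p^{1-\delta_j}+1$ and $A_1'A_2=1$, so Conditions 4 and 9 hold. The nonzero matrices $O'\Sigma_yO$ are unchanged, so Condition 6 holds. The other conditions are verified as before.

Both $x_t=u'y_t$ and $v_t=O'y_t/\sqrt p$ are now functions of $y_t$. So the model lies in $\mathcal P_{\rm obs}$.

Draw $u$ uniformly from the unit sphere of $\mathcal M(O)^\perp$. Let $Y$ be the $(p-3)\times n$ matrix of coordinates of $y_1,\dots,y_n$ in that space, and let $\mathbf x=(x_1,\dots,x_n)'$. Given $\{(x_t,z_t,v_t)\}$, the law of $Y$ is invariant under left multiplication by orthogonal matrices. It is therefore obtained by a fixed randomization from the law of
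$$Y'Y=\mathbf x\mathbf x'+\mathbf W,$$
where $\mathbf W$ is a standard $n\times n$ Wishart matrix with $p-4$ degrees of freedom.

Rotate $\mathbf x$ onto the last coordinate axis. Adding $\mathbf x\mathbf x'$ then shifts the Schur complement in the last diagonal position by $\|\mathbf x\|^2$, and leaves all other entries unchanged. That Schur complement is $\chi^2_{p-3-n}$ and independent of the other entries (Muirhead, 1982, Theorem 3.2.10). For $p\ge C_0n^2$ its density is unimodal and bounded by $C/\sqrt p$. So the shift changes its law by at most $C\|\mathbf x\|^2/\sqrt p$ in total variation.

Since $\mathrm E\|\mathbf x\|^2\le Cn$, the mixture law of the data is within $Cn/\sqrt p$ of a law in which $Y$ is independent of $\{(z_t,v_t)\}$ and has a distribution free of the design. For large $C_0$, the total variation distance between the two mixtures therefore exceeds that between the two original models by at most $1/4$.

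The thresholds are unchanged. For the designs of Theorem 3, projecting onto $\mathcal M(O)$ shows that the two loadings of regime 2, for any two choices of $u$, are at distance at least
$$\sqrt p\,\beta_2\sin(2\theta)/\|A_2\|\ge c\,\theta.$$
Le Cam's bound for mixtures gives both lower bounds. ∎
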